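# Exact controllability and maximum matchings of random directed networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The maximum matching (MM) theory of network controllability counts the inputs that are needed when the arc weights are generic. We show that on randomly wired directed networks it also counts them, up to a small error, for any nonzero weights fixed independently of the wiring. Consider the directed configuration model with $N$ vertices, $M$ arcs, and arbitrary out- and in-degrees. With high probability, every nonzero eigenvalue of the weighted adjacency matrix has geometric multiplicity $O(\log^2(N+M))$, and the rank is within $O(M^{1/3}\log^2(N+M))$ of the MM size. The first bound is optimal up to one logarithm. The second is far below $\sqrt N$ on sparse networks, and $M^{1/3}$ can be replaced by the cube root of the number of edges in the leaf-removal core. Both bounds hold over every field, need no moment or symmetry condition on the degrees, and have versions with arbitrary fixed self-dynamics.

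## I. Introduction

A basic question about a linear system on a network is how many input signals are needed to control it [1]. Structural controllability answers this question for generic arc weights [2]. The answer is the number of vertices left unmatched by a maximum matching (MM), or one if there are none [3].

Zhao and Zhou [4] estimate the MM size as a sum of two parts. One comes from the greedy leaf removal (GLR) procedure [5], and the other from a matching of the remaining core. Their decomposition shows where genericity is used. A GLR step lowers the rank of the system matrix by exactly one, whatever the nonzero weights are. A matching of the core only supplies a nonzero term in a determinant, and equal weights, signs, or conservation laws can cancel that term.

Two questions therefore separate the matching theory from the control of an actual system. First, how much rank can the core lose through cancellations? Second, can a nonzero eigenvalue be highly degenerate? The second question matters because the exact number of inputs is the largest geometric multiplicity of any eigenvalue [6, 7], while the matching describes only the eigenvalue zero.

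Yuan *et al.* [7] observed numerically that the exact and structural counts nearly agree on sparse directed networks. Bordenave, Lelarge, and Salez [8] found the limiting MM fraction for prescribed degree distributions. Coja-Oghlan *et al.* [9] proved that the rank has the same limit over any field, for degree distributions with a finite moment of order greater than two. This answers the first question up to an error $o(N)$. Much finer results on the rank are known for particular classes: unweighted Erdős–Rényi graphs away from the core threshold [10], unweighted regular graphs [11], and ensembles that satisfy a full rank condition [12]. We know of no published bound below $\sqrt N$, for either question, that covers general degree sequences.

Here we give such bounds for every degree sequence and any nonzero weights fixed independently of the wiring. Nonzero eigenvalues have at most polylogarithmic geometric multiplicity. The rank is within $M^{1/3}$ of the MM size, up to logarithmic factors. These statements include critical points, heavy tails, and degree asymmetry.

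Our method replaces generic weights by the true ones, one arc at a time. We then bound the number of arcs at which such a replacement can lower the rank. The triangular structure of these arcs is an instance of the theory of mixed matrices [13], and we derive it directly. We count by switchings, in the tradition of Ref. [14], and use the pinning idea of Refs. [9, 15]. The main new step is a rewiring of these arcs into threads that can be recovered from the rewired network.

## II. Model

We fix the out- and in-degrees of $N$ vertices, each sequence summing to $M\ge2$. Every vertex carries one *tail* per outgoing arc and one *head* per incoming arc. A *wiring* $\sigma$ is a uniformly random bijection from the $M$ tails to the $M$ heads. Loops and repeated arcs are allowed; other ensembles are discussed in Appendix A. We name each arc by its tail.

Let $\mathbb F$ be a field. To a tail $i$ we associate the unit row vector $v_i$ of its vertex, and to a head $j$ the unit column vector $u_j$ of its vertex. Before wiring, we fix an $N\times N$ matrix $A_0$, which describes self-dynamics, and a nonzero weight $w_{ij}$ for every tail $i$ and head $j$. The system matrix and its generic version are

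$$
A=A_0+\sum_{i=1}^M w_{i,\sigma(i)}\,u_{\sigma(i)}v_i,\qquad
A_{\rm gen}=A_0+\sum_{i=1}^M x_i\,u_{\sigma(i)}v_i, \tag{1}
$$

where the $x_i$ are independent indeterminates. For $\lambda$ in the algebraic closure of $\mathbb F$, put

$$
\mu(\lambda)=\dim\ker(A-\lambda I),\qquad \mu_{\rm gen}(\lambda)=\dim\ker(A_{\rm gen}-\lambda I).
$$

For a given wiring, let $\mu_\epsilon(\lambda)$ be the mean value of $\mu_{\rm gen}(\lambda)$ after each arc is deleted independently with probability $\epsilon$. Substituting a value for an indeterminate cannot raise the rank, so

$$
\mu_{\rm gen}(\lambda)\le\mu(\lambda),\qquad \mu_\epsilon(\lambda)\le\dim\ker(A_0-\lambda I). \tag{2}
$$

For real $A$, let $N_{\rm I}$ be the least number of columns of a matrix $B$ for which $\dot z=Az+Bf$ is controllable. An input may act on several vertices. The Hautus test gives [6, 7]

$$
N_{\rm I}=\max_{\lambda\in\mathbb C}\mu(\lambda). \tag{3}
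$$

The bipartite representation $\Gamma$ has an out-copy and an in-copy of each vertex, and one edge for each arc. Let $N_{\rm MM}$ be its MM size. When $A_0=0$, the rank of $A_{\rm gen}$ is $N_{\rm MM}$ [16], and the structural prediction for $N_{\rm I}$ is $N_{\rm D}=\max\{1,N-N_{\rm MM}\}$.

A *leaf* of $\Gamma$ is a vertex with exactly one incident edge, counting multiplicity. The GLR procedure deletes a leaf together with its neighbor until no leaf remains. The remaining edges form the *core*, and we write $M_{\rm c}$ for their number.

## III. Theory

Throughout, $L$ is any integer with

$$
L\ge4\log_2(N+M), \tag{4}
$$

and $C$ denotes an absolute constant whose value may change from line to line.

**Theorem 1.** *In the model of Sec. II, with probability at least $1-2^{-L}$,*

$$
\mu(\lambda)\le\mu_\epsilon(\lambda)+\frac{CL\ln M}{\epsilon} \tag{5}
$$

*for all $\lambda$ and all $0<\epsilon\le1/2$. In particular, $\mu(\lambda)\le\dim\ker(A_0-\lambda I)+CL\ln M$ for all $\lambda$.*

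**Theorem 2.** *In the model of Sec. II, with probability at least $1-2^{-L}$,*

$$
0\le\mu(\lambda)-\mu_{\rm gen}(\lambda)\le CL^2M^{1/3} \tag{6}
$$

*for all $\lambda$.*

Theorem 1 says that the true weights on all arcs do almost as well as generic weights on a fraction $1-\epsilon$ of them. Theorem 2 makes the comparison with no arc deleted. In both, $\lambda$ may depend on the wiring.

In the proofs we replace $\mathbb F$ by its algebraic closure and call its elements *constants*. Row and column spaces are taken over the field of rational functions in the indeterminates. Nullity means the dimension of the right kernel.

### A. Transfers

Let $H$ be a matrix of rank $r$. A column vector $u$ is *bound* if it lies in the column space of $H$. A row vector $v$ is bound if it lies in the row space. For bound vectors we define the *transfer*

$$
\langle v,u\rangle_H=vy,\qquad\text{where } Hy=u .
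$$

It does not depend on the choice of $y$. We say that $u$ is *linked* to $v$ if both are bound and their transfer is nonzero. We use the same brackets for matrices of transfers.

**Lemma 1.** *Let $U$ have $k$ bound columns and $V$ have $k$ bound rows. Put $T=\langle V,U\rangle_H$ and $H'=H+UYV$, where $Y$ is a $k\times k$ matrix. Each $r\times r$ minor of $H'$ is $\det(I+TY)$ times the corresponding minor of $H$. If this determinant is nonzero, then $H'$ has the same row and column spaces as $H$, and for bound $u,v$,*

$$
\langle v,u\rangle_{H'}=\langle v,u\rangle_H-\langle v,U\rangle_H\,Y(I+TY)^{-1}\langle V,u\rangle_H . \tag{7}
$$

*In particular,*

$$
\langle V,u\rangle_{H'}=(I+TY)^{-1}\langle V,u\rangle_H,\qquad
\langle v,U\rangle_{H'}=\langle v,U\rangle_H\,(I+YT)^{-1}. \tag{8}
$$

*Proof.* Write $H=PQ$, where $P$ has $r$ independent columns and $Q$ has $r$ independent rows. Then $U=P\hat U$, $V=\hat VQ$, $T=\hat V\hat U$, and $H'=P(I+\hat UY\hat V)Q$. The middle factor has determinant $\det(I+TY)$. When this is nonzero, its inverse is $I-\hat UY(I+TY)^{-1}\hat V$. All claims follow. ∎

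### B. Resonant arcs

Consider a matrix

$$
H=K+\sum_{i\in E}x_i\,u_{\sigma(i)}v_i \tag{9}
$$

of rank $r$, where $K$ is constant and $E$ is a set of arcs, called the *generic arcs*. The matrix $K$ may have more than $N$ rows, in which case the vectors $u_j$ are padded with zeros. A generic arc $i$ is

- *bound* if $v_i$ and $u_{\sigma(i)}$ are both bound;
- a *bridge* if setting $x_i=0$ lowers the rank, that is, if $x_i$ divides every $r\times r$ minor;
- *resonant* if setting $x_i$ equal to some nonzero constant $c_i$ lowers the rank.

For bound arcs we write $j\to i$ if $u_{\sigma(j)}$ is linked to $v_i$.

**Lemma 2.**

*(a) Let $u,v$ be constant vectors and let $l$ be a generic arc. If $u$ is linked to $v_l$ and $u_{\sigma(l)}$ is linked to $v$, then $\langle v,u\rangle_H$ depends on $x_l$ and so is nonzero. In particular, $\to$ is transitive.*

*(b) Resonant arcs are bound, and $\to$ is a partial order on them.*

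*(c) Let $S$ be a set of resonant arcs, numbered $1,\dots,k$ so that $j\to i$ implies $j\le i$. Let $H_S$ be $H$ with $x_i=0$ for $i\in S$. Then $H_S$ has the same row and column spaces as $H$. The $r\times r$ minors of $H$ are those of $H_S$ multiplied by $\prod_{i\in S}(1-x_i/c_i)$. The matrix*

$$
T_{ij}=\langle v_i,u_{\sigma(j)}\rangle_{H_S},\qquad i,j\in S, \tag{10}
$$

*is lower triangular, with constant diagonal $T_{ii}=-1/c_i$.*

*Proof.* (a) Replace $x_l$ by $x_l+y$, where $y$ is a new indeterminate. By Eq. (7), the transfer changes by

$$
-\frac{y\,\langle v,u_{\sigma(l)}\rangle_H\,\langle v_l,u\rangle_H}{1+y\,\langle v_l,u_{\sigma(l)}\rangle_H}\neq0 .
$$

(b) Let $i$ be resonant, and let $H'$ be $H$ with $x_i=c_i$. The column space of $H$ lies in the span of $u_{\sigma(i)}$ and the columns of $H'$. This span has dimension at most $r$, so the two spaces coincide and $u_{\sigma(i)}$ is bound. The same argument applies to $v_i$.

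Lemma 1 now gives $1+(c_i-x_i)\langle v_i,u_{\sigma(i)}\rangle_H=0$, or

$$
\langle v_i,u_{\sigma(i)}\rangle_H=\frac1{x_i-c_i}. \tag{11}
$$

Thus $i\to i$. This transfer involves no other indeterminate, so (a) excludes $i\to l\to i$ for $l\ne i$.

(c) The transfer matrix of $H$ on $S$ is lower triangular, with diagonal (11). Apply Lemma 1 with $Y=-{\rm diag}(x_i)_{i\in S}$. The determinant is $\prod_{i\in S}(1-x_i/c_i)^{-1}$, which is nonzero. Equation (8) gives the stated form of $T$. ∎

Let $b$ be the number of bridges of $H$. The *hull* of a set $S$ of resonant arcs consists of the bound arcs $l\notin S$ that are not bridges and satisfy $e\to l\to e'$ for some $e,e'\in S$. We write $h(S)$ for its size. If $S$ is an antichain, then $h(S)=0$, by transitivity and the last sentence of the proof of (b).

### C. Rewiring

We now let the $n\le M$ generic tails be wired uniformly to a fixed set of $n$ heads. We take $K=K(\lambda)$ to be a fixed constant $N\times N$ matrix minus $\lambda I$, possibly with fixed constant rows appended. A constant $\lambda$ is *singular* if $H(\lambda)$ has positive nullity. Each wiring has at most $N$ singular values of $\lambda$, since they are eigenvalues of an $N\times N$ matrix.

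**Lemma 3.** *With probability at least $1-2^{-3L}$, the following holds for every singular $\lambda$. If $S$ is a set of $k\ge24L$ resonant arcs of $H(\lambda)$, then*

$$
b\ge\frac{k^2}{40L}\qquad\text{and}\qquad h(S)\ge\frac{k^2}{40L}. \tag{12}
$$

*Proof.* Fix $k$ and one of the two inequalities. Put $p=\lfloor k/L\rfloor$, so that $p\ge24$ and $k^2/(40L)\le pk/20$. We count the triples $(\sigma,\lambda,S)$ that violate the chosen inequality.

For each triple, fix a numbering of $S$ as in Lemma 2(c). Divide $S$ into $p$ *threads*: the arcs $1,\dots,p$ start different threads, and each later arc joins any thread. There are $p^{k-p}$ divisions. Let $\tau$ send each arc to the next arc of its thread, and the last arc to the first. We rewire $S$ by $\sigma'=\sigma\circ\tau^{-1}$ for the first inequality and by $\sigma'=\sigma\circ\tau$ for the second. The new matrix is

$$
H'=H_S+\sum_{i\in S}x_i\,u_{\sigma'(i)}v_i .
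$$

Put $T'_{ij}=\langle v_i,u_{\sigma'(j)}\rangle_{H_S}$ and $x_J=\prod_{i\in J}x_i$. By Lemma 1, the $r\times r$ minors of $H'$ are those of $H_S$ multiplied by

$$
\sum_{J\subseteq S}x_J\det T'[J,J]. \tag{13}
$$

The entries of $T'$ do not involve the indeterminates of $S$, and the term with $J=\emptyset$ is $1$. Thus $H'$ has rank $r$, and $\lambda$ is also singular for $\sigma'$.

The data $(\sigma',\lambda,S)$ determine the triple and the division. Indeed, they determine $H_S$ and its transfers between the tails and heads of $S$. By Lemma 2(c), the nonzero transfers contain exactly one perfect matching, namely $\sigma$ on $S$. This gives $\sigma$, and hence $\tau$.

It remains to specify $S$ economically. In each case we exhibit a set $F$ of $p$ arcs such that $(\sigma',\lambda,F)$ determines a set $\mathcal C\supseteq S$ with $|\mathcal C|\le k+pk/20$.

*First inequality.* Let $F=\{1,\dots,p\}$. Up to sign, $\det T'[J,J]$ is the minor of $T$ with rows $J$ and columns $\tau^{-1}(J)$. We claim that if $J\supseteq F$ and this minor is nonzero, then $J=S$.

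Suppose that $\{1,\dots,m\}\subseteq J$ with $p\le m<k$. These $m$ rows of $T$ are supported on the columns $1,\dots,m$, so all these columns belong to $\tau^{-1}(J)$. The predecessor of $m+1$ in its thread is one of them. Hence $m+1\in J$, and the claim follows by induction.

The coefficient of $x_F$ in Eq. (13) is therefore $\pm(\det T)\,x_{S\setminus F}$, and $\det T$ is a nonzero constant. Now take the coefficient of $x_F$ in every $r\times r$ minor of $H'$. By Lemma 2(c), the indeterminates that divide all these coefficients are exactly those of $S\setminus F$ and those of the bridges of $H$. Let $\mathcal C$ consist of these arcs and $F$. Then $|\mathcal C|=k+b$.

*Second inequality.* Let $F$ be the set of last arcs of the threads. Let $H''$ be $H'$ with $x_i=0$ for $i\in F$. Let $Y$ be diagonal, with entries $x_i$ on $S\setminus F$ and zero on $F$.

We have $T'_{ij}=T_{i,\tau(j)}$, and $\tau(j)>j$ for $j\notin F$. Hence $T'Y$ is strictly lower triangular. By Lemma 1, $H''$ has the same $r\times r$ minors and the same row and column spaces as $H_S$. In particular, it has the same bridges as $H$.

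Let $\mathcal C$ consist of $F$ and of all generic arcs $l$ of $H''$ with the following properties in $H''$:

- $l$ is bound and is not a bridge;
- $u_{\sigma'(f)}$ is linked to $v_l$ for some $f\in F$;
- $u_{\sigma'(l)}$ is linked to $v_{f'}$ for some $f'\in F$.

By Eq. (8), the matrix of transfers $\langle v_i,u_{\sigma(j)}\rangle_{H''}$ on $S$ is $(I+T'Y)^{-1}T$. It has the same nonzero diagonal as $T$. Thus $u_{\sigma'(j)}$ is linked to $v_{\tau(j)}$ for each $j\in S$. Applying Lemma 2(a) along each thread shows that $S\subseteq\mathcal C$; the intermediate arcs used are never in $F$.

By Eq. (8), whether some head of $S$ is linked to a given bound row vector is the same in $H''$, in $H_S$, and in $H$. The same holds for the tails of $S$ and a given bound column vector. Every arc of $\mathcal C\setminus S$ therefore lies in the hull of $S$, and $|\mathcal C|\le k+h(S)$.

*Counting.* There are $n!$ choices of $\sigma'$, at most $N$ of $\lambda$, and at most $n^p$ of $F$. Since $p\ge24$, the number of choices of $S\subseteq\mathcal C$ is at most

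$$
\big[e(1+p/20)\big]^k\le(p/4)^k .
$$

The expected number of violating pairs $(\lambda,S)$ is thus at most

$$
\frac{Nn^p(p/4)^k}{p^{k-p}}\le NM^{2p}4^{-k}\le N2^{-k},
$$

where we used Eq. (4). Summing over $k\ge24L$ and the two inequalities gives at most $4N2^{-24L}\le2^{-3L}$. ∎

### D. Proof of Theorem 1

Giving a resonant arc its true weight may lose one unit of rank, while inserting a bridge gains one. Lemma 3 shows that the gains nearly pay for the losses.

Put the arcs in a uniformly random order, independent of $\sigma$. For $j+n\le M$, form $H_{j,n}(\lambda)$ by adding to $A_0-\lambda I$ the first $j$ arcs with their true weights and the next $n$ arcs with generic weights.

Condition on the order, on the wiring of the first $j$ arcs, and on the set of heads of the next $n$. Lemma 3 then applies to $H_{j,n}$. Let $\mathcal E$ be the event that its conclusion fails for some pair $(j,n)$ with $n\ge1$. Then $\mathbb P(\mathcal E)\le M^22^{-3L}$. By Markov's inequality, with probability at least $1-2^{-L}$ the wiring satisfies

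$$
\mathbb P(\mathcal E\mid\sigma)\le M^22^{-2L}\le1/M . \tag{14}
$$

Fix such a wiring, and then any $\lambda$ and $\epsilon$. Expectations now refer only to the order. Put

$$
\phi(j,n)=\mathbb E\max\{1,\dim\ker H_{j,n}(\lambda)\}.
$$

Let $X$ and $b$ be the numbers of resonant arcs and bridges of $H_{j,n}(\lambda)$ when $\lambda$ is singular. Set both to zero otherwise.

The matrix $H_{j+1,n-1}$ has the law of $H_{j,n}$ with a uniformly chosen generic arc given its true weight. The matrix $H_{j,n-1}$ has the law of $H_{j,n}$ with such an arc deleted. Either operation raises the nullity by zero or one. The maximum with $1$ can increase only if $\lambda$ was already singular. Hence

$$
\phi(j+1,n-1)-\phi(j,n)\le\frac{\mathbb EX}{n},\qquad
\phi(j,n-1)-\phi(j,n)=\frac{\mathbb Eb}{n}. \tag{15}
$$

Outside $\mathcal E$, if $X>40L/\epsilon$, then Eq. (12) gives $\epsilon b\ge X$. With Eq. (14) we get $\mathbb EX\le\epsilon\,\mathbb Eb+41L/\epsilon$. Therefore

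$$
\phi(j+1,n-1)\le(1-\epsilon)\,\phi(j,n)+\epsilon\,\phi(j,n-1)+\frac{41L}{\epsilon n}.
$$

Let $Z_j$ be binomial with parameters $j$ and $1-\epsilon$. Induction on $j$ gives

$$
\phi(j,n)\le\mathbb E\,\phi(0,n+Z_j)+\frac{41L}{\epsilon(1-\epsilon)}\sum_{t=n+1}^M\frac1t . \tag{16}
$$

Take $j=M$ and $n=0$. The left side is at least $\mu(\lambda)$, and the first term on the right is at most $1+\mu_\epsilon(\lambda)$. This proves Eq. (5). The last claim follows from Eq. (2) with $\epsilon=1/2$. ∎

### E. Proof of Theorem 2

We now use the second inequality of Lemma 3. After a small random perturbation, hulls cannot all be large, so resonant arcs must be few.

Put $R=\lceil L^2M^{1/3}\rceil$. If $2R\ge M$, the theorem holds because $A-A_{\rm gen}$ has rank at most $M$. Assume that $2R<M$.

Put the arcs in a uniformly random order and choose $a$ uniformly from $\{0,\dots,R-1\}$, independently of each other and of $\sigma$. For $0\le n\le M-2R$, obtain $H_n(\lambda)$ from $A-\lambda I$ as follows.

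1. Delete the first $2R$ arcs.
2. Append the vectors $v_i$ of the first $a$ arcs as new rows. Call the other $2R-a$ deleted arcs *idle*.
3. Give generic weights to the $n$ arcs that follow the deleted ones.

The nullity of $H_0(\lambda)$ is at least $\mu(\lambda)-3R$. That of $H_{M-2R}(\lambda)$ is at most $\mu_{\rm gen}(\lambda)+2R$. Let $X_n$ be the number of resonant arcs of $H_n(\lambda)$ when $\lambda$ is singular, and zero otherwise. As in Eq. (15), for every wiring and every $\lambda$,

$$
\mu(\lambda)-\mu_{\rm gen}(\lambda)\le5R+1+\sum_{n=1}^{M-2R}\frac{\mathbb E[X_n\mid\sigma]}{n}. \tag{17}
$$

*Step 1: few idle pairs are linked.* Let $Q$ be the number of pairs of an idle head and an idle tail that are linked in $H_n(\lambda)$. We claim that, for every $\sigma$, $\lambda$, and $n$,

$$
\mathbb E[Q\mid\sigma]\le4R. \tag{18}
$$

Fix the set of deleted arcs and the order of the others, and append the rows one at a time. A head that is not bound never becomes bound. If $u$ is linked to $v$, then $u$ ceases to be bound when $v$ is appended, because every solution of $H_ny=u$ has $vy\ne0$.

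The next row is uniform among at most $2R$ idle tails. At stage $a$, the expected number of deleted heads that cease to be bound is therefore at least $\mathbb E[Q\mid\sigma,a]/(2R)$. The sum of these numbers over the $R$ stages is at most $2R$. This gives Eq. (18).

*Step 2: there are few ladders.* A *ladder* is a sequence $g_1,\dots,g_L$ of distinct bound generic arcs with two properties. Deleting all of them leaves the rank unchanged. In the resulting matrix $H^-$, the head of $g_s$ is linked to the tail of $g_{s+1}$ for every $s<L$.

Since the deleted arcs are bound and the rank is unchanged, $H^-$ and $H_n$ have the same row and column spaces. A head and a tail that are linked in $H^-$ are also linked in $H_n$. To see this, apply Eq. (7) from $H^-$ to $H_n$ and set the indeterminates of the ladder to zero.

Fix $n\ge L$ and an integer $0\le q\le M^2$, and put

$$
\pi_q=\frac{q+6LR}{R^2}\ge\frac1M .
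$$

We count the pairs of a singular $\lambda$ with $Q=q$ and a ladder of $H_n(\lambda)$. By symmetry, their expected number is at most $n^L$ times the expected number in which the ladder consists of the first $L$ generic arcs, in order.

Call these $L$ positions, together with the idle positions, the *pool*. Condition on $a$ and on the tails and heads in all positions outside the pool. This fixes $H^-(\lambda)$ for every $\lambda$. The tails and the heads of the pool occupy its positions in two independent uniform orders.

Only the at most $N$ values of $\lambda$ that are singular for $H^-$ can contribute. The pool has at most $3R$ positions, so a contributing $\lambda$ has at most $q+6LR$ pairs in the pool that are linked in $H^-(\lambda)$.

For such a $\lambda$, reveal the pairs (head of $g_s$, tail of $g_{s+1}$) in turn. Each is uniform among at least $R^2$ remaining pairs. All are linked with probability at most $\pi_q^{L-1}$. The expected count is thus at most

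$$
Nn^L\pi_q^{L-1}\le NM(n\pi_q)^L .
$$

Apply Markov's inequality and sum over $q$. With failure probability at most $2NM^32^{-5L}\le2^{-3L}$, every singular $\lambda$ satisfies

$$
\#\{\text{ladders of }H_n(\lambda)\}\le(32\,n\,\pi_Q)^L . \tag{19}
$$

For $n<L$ there are no ladders, and Eq. (19) is trivial.

*Step 3: many resonant arcs give many ladders.* Suppose that $\lambda$ is singular and that Eq. (19) and the conclusion of Lemma 3 hold for $H_n$. An antichain of resonant arcs has an empty hull, so it has fewer than $24L$ elements. By Dilworth's theorem [17], the resonant arcs can be covered by fewer than $24L$ chains. One chain therefore has at least $X_n/(24L)$ elements.

Put $k=\lfloor X_n/(24L^2)\rfloor$. If $k<24L$, then

$$
X_n\le\min\{n,CL^3\}\le CL^2n^{1/3}.
$$

Otherwise, take $L$ consecutive segments $S_1,\dots,S_L$ of the chain, each of size $k$. Choose any arc $g_s$ from the hull of $S_s$ for each $s$. We show that $g_1,\dots,g_L$ is a ladder.

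Transitivity gives $g_s\to g_{s+1}$. If $s'<s$ and either $g_s=g_{s'}$ or $g_s\to g_{s'}$, then an element of $S_s$ precedes an element of $S_{s'}$. This contradicts Lemma 2(b). Hence the arcs are distinct, and their transfer matrix $T$ in $H_n$ is lower triangular with $T_{s+1,s}\ne0$.

Since $g_s$ is not a bridge, Lemma 1 gives $d_s:=1-x_{g_s}T_{ss}\ne0$. Deleting all $L$ arcs multiplies the minors of order ${\rm rank}\,H_n$ by $\prod_sd_s$, so the rank is unchanged. By Eq. (8), the transfer from the head of $g_s$ to the tail of $g_{s+1}$ becomes

$$
\frac{T_{s+1,s}}{d_sd_{s+1}}\ne0 .
$$

The sequence is thus a ladder.

By Eq. (12), there are at least $[k^2/(40L)]^L$ ladders. Comparison with Eq. (19) gives $k^2\le1280\,Ln\pi_Q$. In both cases,

$$
X_n\le CL^2n^{1/3}+CL^{5/2}\sqrt{n\pi_Q}. \tag{20}
$$

*Step 4: summation.* Lemma 3 applies to $H_n$ after conditioning on $a$, the order, and the wiring of all arcs that are not generic. Let $\mathcal E$ be the event that its conclusion or Eq. (19) fails for some $n$. Then $\mathbb P(\mathcal E)\le2M2^{-3L}\le M^22^{-3L}$. With probability at least $1-2^{-L}$, the wiring again satisfies Eq. (14).

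Fix such a wiring and any $\lambda$. Equation (18) gives $\mathbb E[\pi_Q\mid\sigma]\le10L/R$. By Eq. (20) and Jensen's inequality,

$$
\mathbb E[X_n\mid\sigma]\le CL^2n^{1/3}+CL^3\sqrt{n/R}.
$$

Substituting in Eq. (17), we obtain

$$
\mu(\lambda)-\mu_{\rm gen}(\lambda)\le5R+1+CL^2M^{1/3}+CL^3\sqrt{M/R}\le CL^2M^{1/3}.
$$

The lower bound is Eq. (2). ∎

## IV. Results

We first consider networks without self-dynamics, the setting of Refs. [3, 4]. Only the core contributes to the loss of rank.

**Corollary 1.** *Let $A_0=0$ in the model of Sec. II. With probability at least $1-2^{1-L}$, every nonzero eigenvalue of $A$ has geometric multiplicity at most $CL\ln M$, and*

$$
0\le N_{\rm MM}-{\rm rank}\,A\le CL^2M_{\rm c}^{1/3}. \tag{21}
$$

*For real weights, on the same event,*

$$
N_{\rm D}\le N_{\rm I}\le N_{\rm D}+CL^2\big(1+M_{\rm c}^{1/3}\big). \tag{22}
$$

*Proof.* The first claim is Theorem 1.

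A leaf of $\Gamma$ gives a row or column of $A$ with exactly one nonzero entry. Removing the leaf and its neighbor lowers both the rank and the MM size by one. The difference in Eq. (21) therefore equals the same difference for the core.

Run the GLR procedure with a fixed rule for choosing leaves, and reveal the wiring only on the edges that it removes. The current degrees are determined by the revealed edges. When the procedure stops, the remaining $M_{\rm c}$ tails and heads are thus uniformly wired. If $M_{\rm c}=0$, the difference is zero. Otherwise $M_{\rm c}\ge2$, and Theorem 2 applies conditionally to the core, with $\lambda=0$. This proves Eq. (21). Equation (22) follows from Eq. (3). ∎

For $M=O(N)$, Eq. (22) gives $N_{\rm I}-N_{\rm D}=O(N^{1/3}\log^2N)$ with high probability. This is negligible on the scale $\sqrt N$, on which matching numbers of sparse random graphs typically fluctuate (see Ref. [18] for undirected Erdős–Rényi graphs). Any limit law for $N_{\rm D}$ on that scale therefore also holds for $N_{\rm I}$.

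Suppose next that the out- and in-degree distributions converge, together with their common mean, to limits with mean $c\in(0,\infty)$ and generating functions $G_\pm$. The graph $\Gamma$ then converges locally to a two-type Galton–Watson tree. Theorem 3 of Ref. [8] gives

$$
\frac{N_{\rm D}}N\to\max_{0\le t\le1}\Phi(t),\qquad
\Phi(t)=G_+\!\Big(1-\frac{G_-'(1-t)}c\Big)+G_-(1-t)+tG_-'(1-t)-1 . \tag{23}
$$

By Corollary 1, $N_{\rm I}/N$ has the same limit in probability. In the notation of Ref. [4], the estimate $1-w-\min\{n^+,n^-\}$ is the larger of $\Phi(\alpha^+)$ and $\Phi(1-\beta^+)$. It gives the exact fraction of inputs precisely when the maximum in Eq. (23) is attained at one of these two points. This is not always so [8].

We then consider self-dynamics. Let $A_0$ be real and diagonal. Let $N_{\rm MM}(\lambda)$ be the MM size of $\Gamma$ after the two copies of each vertex $s$ with $(A_0)_{ss}\ne\lambda$ are joined by an edge.

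**Corollary 2.** *In the model of Sec. II with real weights and real diagonal $A_0$, with probability at least $1-2^{1-L}$,*

$$
0\le N_{\rm I}-\max_\lambda\,[N-N_{\rm MM}(\lambda)]\le CL^2M^{1/3}. \tag{24}
$$

*On the same event, if no diagonal value of $A_0$ occurs more than $m$ times, then $N_{\rm I}\le m+CL\ln M$.*

*Proof.* Multiply the rows of $A_{\rm gen}-\lambda I$ by new independent indeterminates. Its nonzero entries become algebraically independent, so its rank is $N_{\rm MM}(\lambda)$ [16]. Theorem 2 gives Eq. (24). The second claim follows from Theorem 1, since $\dim\ker(A_0-\lambda I)\le m$. ∎

With generic self-dynamics, one input suffices [19]. Corollary 2 shows that $O(\log^2(N+M))$ inputs suffice with high probability for any fixed distinct self-dynamics. Equation (24) also covers consensus dynamics with unit weights, whose diagonal is determined by the in-degrees.

Two examples show that the errors cannot be bounded by a constant. In both, $A_0=0$ and $N_{\rm MM}=N$, so $N_{\rm D}=1$.

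- If all degrees and weights equal one, $A$ is a uniform permutation matrix. Then $\mu(1)$ is its number of cycles, which is $(1+o(1))\ln N$ in probability. The bound for nonzero eigenvalues is thus optimal up to one logarithm.
- If all degrees equal two and the two tails of each vertex have weights $+1$ and $-1$, then $\Gamma$ is a union of cycles and each cycle loses one unit of rank. The number of cycles is $(\frac12+o(1))\ln N$ in probability. The difference in Eq. (21) can thus be of order $\ln N$.

## V. Conclusion

On randomly wired directed networks, the MM size determines the exact number of inputs up to $O(M^{1/3}\log^2(N+M))$ with high probability. This holds for every degree sequence and any nonzero weights fixed independently of the wiring. Cancellations in the core cost little rank, and nonzero eigenvalues have at most polylogarithmic geometric multiplicity.

We have not shown that the exponent $1/3$ is optimal, and we know no example in which the loss of rank grows faster than a logarithm. Our results also do not cover undirected networks or weights chosen after the wiring is known. Whether Theorem 2 holds with a polylogarithmic error remains open.

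## Appendix A: Model random graphs

The constants above do not depend on the degrees or the weights. The results therefore apply, by conditioning, to random degree sequences and to random weight arrays that are independent of the wiring.

*Independent arcs.* Draw $M$ arcs independently, choosing the source and the target independently from two fixed distributions on the vertices. Allow loops and repetitions. Given the degrees, the lists of sources and targets are in independent uniform orders, so the network is a uniform wiring. This covers the multigraph versions of the directed Erdős–Rényi model, the static scale-free model with any two exponents, and the mixed ensemble of Ref. [4]. The weights may be any fixed nonzero function of the two endpoints.

*Simple networks.* A uniformly random simple directed graph with prescribed degrees is a uniform wiring conditioned to have no loops or repeated arcs. If this event has probability $P_{\rm s}>0$, conditioning multiplies each failure probability by at most $1/P_{\rm s}$. Increasing $L$ by $\lceil\log_2(1/P_{\rm s})\rceil$ compensates for this factor. The orders of all bounds are unchanged whenever $1/P_{\rm s}$ is bounded by a fixed power of $N+M$.
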